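# Least favourable dependence in joint chance constraints: halfspace depth, log-concavity and sphere packing

Claude

*Autonomous unpublished manuscript*

**Abstract**

The lower Hoeffding–Fréchet bound replaces a joint chance constraint with $K$ rows by individual constraints whose risks add up to $\epsilon$. We ask whether one joint distribution with prescribed row densities makes this reformulation exact for all decisions and right-hand sides. Such a distribution exists below a critical risk level and not above it. When each row has its own decision vector, we determine this level for arbitrary densities in terms of halfspace depth. When the rows share one decision vector and one distribution on $\mathbb R^n$, the level is at least $1/(C^nK)$ for every log-concave density, with $C$ an absolute constant. In the same setting, for Gaussian rows and generalized hyperbolic rows with $\psi>0$ and $n\ge2$, $K$ times the level converges as $K\to\infty$. The limit depends only on $n$ and is within a factor $O(\sqrt n)$ of the sphere packing density in dimension $n-1$. For an arbitrary shared density, the level has order $1/K$ if $n\le3$, but can decay arbitrarily fast if $n\ge4$.

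**Keywords:** chance constraints, countermonotonicity, generalized hyperbolic distributions, halfspace depth, sphere packing.

## 1 Introduction

We study the problem

$$\text{(JP)}\qquad \min_{x\in X}\ g_0(x)\quad\text{s.t.}\quad \mathbb P\big(\langle c^k,g^k(x)\rangle\le\beta_k,\ k=1,\dots,K\big)\ge1-\epsilon, \tag{1}$$

where the distribution of each random row $c^k$ is known and the dependence between rows is not. Let $r_k$ be the probability that row $k$ is violated. The lower Hoeffding–Fréchet, or Bonferroni, bound shows that the constraint in (1) follows from

$$r_1+\dots+r_K\le\epsilon. \tag{2}$$

Rüschendorf [19] proved that the Fréchet bounds are sharp at each point. Xie et al. [20] showed that the optimized Bonferroni approximation of a distributionally robust joint constraint is exact when the uncertainty is separable across rows. In these results the extremal distribution may change with the decision.

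A single extremal distribution is harder to obtain. Dall'Aglio [8] showed that three or more continuous random variables cannot be pairwise countermonotonic. Mutual exclusivity and its variants were developed by Dhaene and Denuit [9], Lauzier et al. [15] and Mohammed [17]. Cheung et al. [5] required exclusivity only in the tails. These works concern scalar risks, whereas a row in (1) produces a different scalar risk for each decision.

Liu, Peng and Lisser [16] treated random vectors. They introduced group-countermonotonicity, under which (2) is exact for all nonnegative $g^k(x)$. This notion is limited to $K=2$. It also forces the coordinates within each row to be comonotonic [16, Proposition 4.2]. Hence it excludes the nondegenerate multivariate Gaussian, Gaussian mixture and generalized hyperbolic (GH) rows studied in the rest of their paper.

This leaves a question that, as far as we know, has not been considered. *For such rows, and for any $K$, is the set defined by (2) the feasible set of one actual joint distribution?* Such a distribution is least favourable for every instance of (JP) with these rows and this $\epsilon$. The question is about exactness, since independent rows already come within $\epsilon^2/2$ of the bound when (2) holds.

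We show that the answer is positive below a threshold $\epsilon^*$ and negative above it. For rows with densities, we obtain the following results.

* If the vectors $g^k(x)$ vary separately, $\epsilon^*$ is given by an explicit condition on halfspace depths (Theorem 3.1).
* If $g^1=\dots=g^K$ and the rows have one log-concave law on $\mathbb R^n$, then $1/(C^nK)\le\epsilon^*\le2/K$ for all $K$ (Theorem 4.1).
* If this common law is Gaussian, or GH with $\psi>0$, and $n\ge2$, then $K\epsilon^*\to2\tau_{n-1}$ as $K\to\infty$. The constant $\tau_d$ does not depend on the parameters of the law. It satisfies $\Delta_d\le\tau_d\le\sqrt{5d}\,\Delta_d$, where $\Delta_d$ is the optimal sphere packing density in $\mathbb R^d$ (Theorem 4.2).
* For an arbitrary common density, $\liminf K\epsilon^*\ge1/60$ if $n\le3$. No distribution-free rate exists if $n\ge4$ (Theorem 4.3).

Section 2 reduces exactness to a condition on pairs of rows. Sections 3 and 4 treat separate and common decision vectors. Section 5 gives numerical values, and Section 6 concludes.

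## 2 Exact reformulation and countermonotonic tails

Throughout, $K\ge2$ and row $c^k$ has a prescribed law $P_k$ with a Lebesgue density. A *coupling* is a joint law with these marginals. We write $v_k$ for $g^k(x)$ and consider two families of *admissible* vectors $(v_1,\dots,v_K)$.

* **Separate scalarizations.** Each $v_k$ ranges over the nonzero vectors of a closed cone $\mathcal V_k\ne\{0\}$, for example the nonnegative orthant or the whole space.
* **Common scalarization.** All rows lie in $\mathbb R^n$, and $v_1=\dots=v_K$ ranges over $\mathbb R^n\setminus\{0\}$.

For $v\ne0$, put

$$U_k(z,v)=P_k\{y:\langle y,v\rangle\ge\langle z,v\rangle\}.$$

This function is continuous, and $U_k(c^k,v)$ is uniform on $(0,1)$. Up to a null set, row $k$ is violated exactly when $U_k(c^k,v_k)<r_k$. Every value $r_k\in(0,1)$ is obtained from some $\beta_k$.

**Definition 2.1.** A coupling is *$\epsilon$-exact*, $0<\epsilon<1$, if for all admissible vectors and all $\beta\in\mathbb R^K$ the constraint in (1) is equivalent to (2). It is *$\epsilon$-countermonotonic*, $0<\epsilon\le1$, if almost surely

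$$U_k(c^k,v_k)+U_l(c^l,v_l)\ge\epsilon\quad\text{for all }k\ne l\text{ and all admissible vectors}. \tag{3}$$

Let $\epsilon^*$ be the supremum of the levels at which an $\epsilon$-countermonotonic coupling exists, with $\sup\emptyset=0$.

For $K=2$, $\epsilon=1$ and nonnegative separate scalarizations, (3) is the group-countermonotonicity of [16].

**Lemma 2.1.** *An $\epsilon$-exact coupling exists if $\epsilon<\epsilon^*$, and none exists if $\epsilon>\epsilon^*$. Moreover, $\epsilon^*\le2/K$.*

*Proof.* Take an $\epsilon'$-countermonotonic coupling with $\epsilon'>\epsilon$. Condition (2) always implies the joint constraint. If (2) fails, choose $r'_k\le r_k$ with $\epsilon<\sum r'_k\le\epsilon'$. The events $\{U_k<r'_k\}$ are almost surely disjoint, so the joint constraint fails too. Thus the coupling is $\epsilon$-exact.

Now suppose that a coupling violates (3). By continuity and separability, there are fixed admissible vectors, indices $k\ne l$, and numbers $s,t>0$ with $s+t<\epsilon$ such that $\eta=\mathbb P(U_k<s,U_l<t)>0$. Choose $\beta$ with $r_k\ge s$, $r_l\ge t$ and $\epsilon<\sum_jr_j\le\epsilon+\eta$. The probability of some violation is at most $\sum_jr_j-\eta\le\epsilon$, although (2) fails. So the coupling is not $\epsilon$-exact.

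Finally, for fixed admissible vectors, (3) makes the $K$ events $\{U_k<\epsilon/2\}$ disjoint. Hence $K\epsilon/2\le1$. □

## 3 Rows with separate scalarizations

Define

$$D_k(z)=\min_{v\in\mathcal V_k,\,|v|=1}U_k(z,v),\qquad G_k(s)=P_k(D_k<s).$$

When $\mathcal V_k$ is the whole space, $D_k$ is Tukey's halfspace depth; see [18]. Condition (3) now reads $D_k(c^k)+D_l(c^l)\ge\epsilon$.

**Theorem 3.1.** *Under separate scalarizations, an $\epsilon$-countermonotonic coupling exists if and only if*

$$G_l(\epsilon-s)+\sum_{k\ne l}G_k(s)\le1\qquad\text{for all }l\text{ and all }s\in(0,\epsilon/2]. \tag{4}$$

*Proof.* Under (3), the events $\{D_l<\epsilon-s\}$ and $\{D_k<s\}$, $k\ne l$, are disjoint. This gives (4).

Conversely, (4) with $s=\epsilon/2$ allows us to choose disjoint events $A_k$ of probabilities $G_k(\epsilon/2)$. On $A_k$, define $d_k$ with the law of $D_k$ restricted to $[0,\epsilon/2)$. Put $m=d_k$ on $A_k$, and $m=\epsilon/2$ outside all the $A_k$.

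Fix $l$. For $t\in[\epsilon/2,\epsilon)$,

$$\mathbb P(A_l^c,\ \epsilon-m>t)=\sum_{k\ne l}G_k(\epsilon-t)\le P_l(D_l>t).$$

The inequality follows from (4) at $s=\epsilon-t'$ by letting $t'\downarrow t$. For $t\ge\epsilon$ the left side vanishes. Thus the law of $D_l$ restricted to $[\epsilon/2,1]$ stochastically dominates the law of $\epsilon-m$ on $A_l^c$, and the two have equal mass. A quantile coupling extends $d_l$ to $A_l^c$ so that $d_l\ge\epsilon-m$ there and $d_l$ has the law of $D_l$.

Do this for each $l$. Then $d_k+d_l\ge\epsilon$ on $A_k\cup A_l$, and elsewhere both terms are at least $\epsilon/2$. It remains to draw $c^k$ from $P_k$ conditioned on $D_k=d_k$. □

Let $\bar\Phi$ be the standard normal tail function, and let $Z$ be a standard normal vector in $\mathbb R^n$.

**Corollary 3.1.** *Let the rows be Gaussian in $\mathbb R^n$, with arbitrary means and positive definite covariance matrices, and let $\mathcal V_k=\mathbb R^n$. Then*

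$$\epsilon^*=2\bar\Phi(t_{n,K}),\qquad\text{where }\ \mathbb P(|Z|>t_{n,K})=1/K. \tag{5}$$

*For fixed $n$ and $K\to\infty$, we have $\epsilon^*\sim\Gamma(n/2)\big/\big(\sqrt\pi\,K(\log K)^{(n-1)/2}\big)$.*

*Proof.* Every $D_k(c^k)$ has the law of $\bar\Phi(|Z|)$, so all $G_k$ equal one function $G$. On $(0,1/2)$, its derivative is proportional to $\bar\Phi^{-1}(s)^{n-1}$, and $G=1$ on $[1/2,1]$. Thus $G$ is concave and nondecreasing, and (4) reduces to $KG(\epsilon/2)\le1$. This is (5). The normal and chi tail expansions give $G(s)\sim2\sqrt\pi\,s(\log(1/s))^{(n-1)/2}/\Gamma(n/2)$ as $s\to0$, which proves the last claim. □

## 4 Rows with a common scalarization

We now take $g^1=\dots=g^K$, as in a linear system with a random matrix. Write $\epsilon_K(P)$ for the threshold when all $K$ rows have law $P$. It is unchanged by invertible affine transformations of $P$. Translating individual rows, or multiplying them by positive constants, also leaves it unchanged. Below, $U$ and $D$ are the tail function and halfspace depth of $P$.

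### 4.1 Conflicts between points: preliminary lemmas

Two points *conflict*, written $z\sim z'$, if $U(z,v)+U(z',v)<\epsilon$ for some $v\neq0$. Conflicting points lie in a common closed halfspace of probability less than $\epsilon$. A point with $D(z)\ge\epsilon$ conflicts with no point.

A finite list is *free* if no two entries in different positions conflict. For a random list $\Xi$, let $\mathbb E\Xi(A)$ be the expected number of entries in $A$. For a finite measure $\nu$, define

$$\kappa_\epsilon(\nu)=\inf\{t>0:\ t\,\mathbb E\Xi\ge\nu\text{ for some random free list }\Xi\text{ of finite expected length}\}.$$

This is a weighted fractional chromatic number, and the definition applies to any symmetric Borel relation. By randomly deleting entries, we may always arrange $t\,\mathbb E\Xi=\nu$. We use three elementary properties.

* **(P1)** $\kappa$ is monotone, positively homogeneous and subadditive in $\nu$. For subadditivity, choose the list $\Xi_i$ with probability $t_i/\sum_jt_j$.
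* **(P2)** If finitely many measures live on sets with no conflicts between different sets, then $\kappa$ of their sum is the maximum of their values. To see this, concatenate the lists.
* **(P3)** If $\nu$ lives on a set within which there are no conflicts, then $\kappa(\nu)=0$. To see this, use arbitrarily long independent samples.

Let $\mathcal E_\nu(A,A')$ be the $\nu\otimes\nu$ measure of the conflicting pairs in $A\times A'$. The next lemma is a continuous form of greedy colouring, obtained by Matérn-type thinning.

**Lemma 4.1.** *Each of the following conditions implies $\kappa(\nu)\le et$.*

*a) For some Borel function $\rho$, we have $\nu\{z':z'\sim z,\ \rho(z')\ge\rho(z)\}\le t$ for $\nu$-almost every $z$.*

*b) $\mathcal E_\nu(A,A)\le t\,\nu(A)$ for every Borel set $A$.*

*Proof.* a) Take a Poisson process of intensity $\nu/t$. Keep a point $z$ if no other point $z'$ satisfies $z'\sim z$ and $\rho(z')\ge\rho(z)$. The kept points form a free list. By the Mecke formula [14], its intensity is at least $\nu/(et)$.

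b) Fix $t'>t$. Let $A_0$ be the whole space and

$$A_{i+1}=\{z\in A_i:\nu\{z'\in A_i:z'\sim z\}>t'\}.$$

Markov's inequality gives $\nu(A_{i+1})\le(t/t')\nu(A_i)$. Hence $\rho(z)=\max\{i:z\in A_i\}$ is finite almost everywhere and satisfies a) with $t'$. Let $t'\downarrow t$. □

**Lemma 4.2.** *a) If $K$ rows of law $P$ have an $\epsilon$-countermonotonic coupling, then $K\kappa_\epsilon(P)\le1$.*

*b) Suppose that $K_j\ge1$ rows have law $P^{(j)}$ and depth $D^{(j)}$, $j=1,\dots,J$. An $\epsilon$-countermonotonic coupling exists if*

$$\sum_j\Big(K_j\,\kappa_\epsilon(P^{(j)})+P^{(j)}(D^{(j)}<\epsilon)\Big)<1, \tag{6}$$

*where each $\kappa_\epsilon(P^{(j)})$ uses the conflicts defined by $P^{(j)}$.*

*c) If $\limsup_{\epsilon\to0}\kappa_\epsilon(P)/\epsilon\le a$ with $a\in(0,\infty)$, then $\liminf_{K\to\infty} K\epsilon_K(P)\ge1/a$. If $\kappa_\epsilon(P)/\epsilon\to a$, then $K\epsilon_K(P)\to1/a$.*

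*Proof.* a) The list $(c^1,\dots,c^K)$ is free and has intensity $KP$.

b) Choose $t_j>\kappa_\epsilon(P^{(j)})$ so that (6) still holds with $t_j$ in place of $\kappa_\epsilon(P^{(j)})$. Let $\nu_j$ be the restriction of $P^{(j)}$ to $\{D^{(j)}<\epsilon\}$. Take a random free list with $t_j\mathbb E\Xi_j=\nu_j$, and cut it into $\lceil|\Xi_j|/K_j\rceil$ blocks of length at most $K_j$.

Let $Q_j$ be $K_jt_j$ times the expected counting measure of these blocks. Its total mass is at most $K_jt_j+P^{(j)}(D^{(j)}<\epsilon)$, and its entries have intensity $K_j\nu_j$. By (6), adding mass at the empty block turns $\sum_jQ_j$ into a probability measure.

Draw a block from this measure. If it comes from $Q_j$, assign its entries to distinct rows of class $j$, uniformly at random. Draw every other row $k$ from $P_k$ conditioned on $D_k\ge\epsilon$. Condition (3) holds. The law of row $k$ agrees with $P_k$ on $\{D_k<\epsilon\}$ and is proportional to $P_k$ elsewhere, so it equals $P_k$.

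c) The depth is positive in the interior of the convex hull of the support. Since $P$ has a density, $P(D<\epsilon)\to0$ as $\epsilon\to0$. Apply a) and b) at $\epsilon=(1\pm\eta)/(aK)$ with $\eta>0$ arbitrarily small. □

### 4.2 Case study: log-concave rows

We write $|B|$ for volume and $B^\circ$ for the polar body. We use two classical results for convex bodies $B\subset\mathbb R^n$.

* If $0$ is interior to $B$, then $|B|\,|B^\circ|\ge a_0^n/n!$ for an absolute constant $a_0>0$ (Bourgain and Milman [3]).
* A halfspace containing the centroid of $B$ contains volume at least $|B|/e$ (Grünbaum [11]).

The next lemma is a weak form of Hilbert's inequality for convex bodies. Bampouras [2] recently proved the $L^2$ boundedness of the corresponding Hilbert matrix, and we do not claim that phenomenon as new. We give a proof because we need the dependence on $n$. It adapts the contour argument of Fejér and Riesz [10].

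**Lemma 4.3.** *Let $B\subset\mathbb R^n$ be a convex body and $\delta>0$. Let $\mathcal R$ consist of the pairs of points of $B$ that lie in a common closed halfspace $H$ with $|H\cap B|\le\delta$. For an absolute constant $C_0$ and all Borel sets $A,A'\subset B$,*

$$|\mathcal R\cap(A\times A')|\le C_0^n\,\delta\sqrt{|A|\,|A'|}.$$

*Proof.* Let $\mathcal C=\{(t,tz):t\ge0,z\in B\}\subset\mathbb R^{n+1}$, with dual cone $\mathcal C^*$. For a real function $f$ that is smooth and compactly supported in the interior of $\mathcal C$, put

$$F(\zeta)=\int f(y)e^{-\langle\zeta,y\rangle}\,dy.$$

For a unit vector $\theta\in\mathcal C^*$, integration by parts shows that $s\mapsto F(s\theta)$ decays faster than any power on $\operatorname{Re}s\ge0$. Cauchy's theorem on the first quadrant gives

$$\int_0^\infty F(s\theta)^2s^n\,ds\le\int_0^\infty|F(is\theta)|^2s^n\,ds.$$

Integrating in $\theta$ and using Plancherel's theorem, we get $\int_{\mathcal C^*}F^2\le(2\pi)^{n+1}\|f\|_2^2$. By approximation and Fatou's lemma, this extends to bounded $f$ with compact support in $\mathcal C$. Set $\varphi(y)=\int_{\mathcal C^*}e^{-\langle\theta,y\rangle}d\theta$. For nonnegative $f,f'$ of this kind, the Cauchy–Schwarz inequality yields

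$$\iint f(y)f'(y')\varphi(y+y')\,dy\,dy'\le(2\pi)^{n+1}\|f\|_2\|f'\|_2. \tag{7}$$

Next let $p$ be an interior point of $B$ lying in a halfspace $H$ with $|H\cap B|\le\delta$. Slicing $\mathcal C^*$ by the value of $\langle\theta,(1,p)\rangle$ gives $\varphi(1,p)=n!\,|(B-p)^\circ|$. To estimate this volume, translate $p$ to $0$. Shrinking $H$ if needed, write $H=\{\langle u,\cdot\rangle\ge0\}$ with $\max_B\langle u,\cdot\rangle=1$.

Let $B'=B\cap\{\langle u,\cdot\rangle\ge-1\}$. The homothety of ratio $1/2$ about a maximizer of $\langle u,\cdot\rangle$ maps $B'$ into $H\cap B$, so $|B'|\le2^n\delta$. Also $B'^\circ=\operatorname{conv}(B^\circ\cup\{-u\})$ and $u\in B^\circ$, so $B'^\circ+u\subset2B^\circ$. The Bourgain–Milman inequality for $B'$ now gives

$$\varphi(1,p)\ge(a_0/4)^n/\delta. \tag{8}$$

Take $f(t,tz)=\mathbf 1_{[1,2]}(t)\mathbf 1_A(z)$, and define $f'$ likewise from $A'$. The volume element is $t^n\,dt\,dz$, so $\|f\|_2^2\le2^n|A|$ and $\|f'\|_2^2\le2^n|A'|$. If $(z,z')\in\mathcal R$ are interior points, then $(t,tz)+(t',t'z')=(t+t')(1,p)$ for some $p\in[z,z']$, and (8) applies to $p$. Since $\varphi$ is homogeneous of degree $-n-1$, the left side of (7) is at least

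$$4^{-n-1}(a_0/4)^n\,\delta^{-1}\,|\mathcal R\cap(A\times A')|.$$

This proves the lemma. □

**Theorem 4.1.** *There is an absolute constant $C$ such that, for every log-concave probability density on $\mathbb R^n$ and every $K\ge2$,*

$$\frac1{C^nK}\le\epsilon_K(P)\le\frac2K.$$

*Proof.* The upper bound is in Lemma 2.1. Write the density as $e^{-V}$, with $V$ convex and lower semicontinuous, and let $V_0=\min V$. For $j\ge1$, define

$$B_j=\{V\le V_0+jn\},\qquad m_j=e^{-V_0-jn}.$$

The sets $B_j$ are convex bodies. Put $B_0=\emptyset$. On $B_j\setminus B_{j-1}$ the density lies between $m_j$ and $e^nm_j$.

Fix a Borel set $A$ and let $A_j=A\cap(B_j\setminus B_{j-1})$. Suppose that $z\in A_i$ conflicts with $z'\in A_j$, where $i\le j$. Both points lie in a halfspace $H$ with $P(H)<\epsilon$. By convexity of $V$, the homothety about $z$ of ratio $1/(j-i+1)$ maps $H\cap B_j$ into $H\cap B_{i+1}$. Therefore

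$$|H\cap B_j|\le(j-i+1)^n\epsilon/m_{i+1}.$$

Apply Lemma 4.3 to $B_j$, and use $|A_i|\le P(A_i)/m_i$ and $|A_j|\le P(A_j)/m_j$. We obtain

$$\mathcal E_P(A_i,A_j)\le(e^3C_0)^n\,\epsilon\,\big((j-i+1)e^{-(j-i)/2}\big)^n\sqrt{P(A_i)P(A_j)}.$$

Since $\sum_{k\ge0}(k+1)e^{-k/2}<7$, summation and the Cauchy–Schwarz inequality give $\mathcal E_P(A,A)\le2(7e^3C_0)^n\epsilon P(A)$. By Lemma 4.1,

$$\kappa_\epsilon(P)\le C_1^n\epsilon \tag{9}$$

for an absolute constant $C_1\ge1$.

We also need enough points of large depth. Convexity gives $|\{V\le V_0+s\}|\le\max\{1,(s/n)^n\}|B_1|$. Consequently

$$1=\int_0^\infty e^{-V_0-s}|\{V\le V_0+s\}|\,ds\le2e^{-V_0}|B_1|,$$

so $m_1|B_1|\ge e^{-n}/2$. Let $b$ be the centroid of $B_1$. For $y\in B_1$, the point $z=(b+y)/2$ is the centroid of $(B_1+y)/2\subset B_1$. Grünbaum's inequality gives

$$D(z)\ge m_12^{-n}|B_1|/e\ge(2e)^{-n-1}.$$

These points $z$ form a set of probability at least $m_12^{-n}|B_1|\ge(2e)^{-n-1}$. Hence (6), with $J=1$, holds whenever $KC_1^n\epsilon<(2e)^{-n-1}$. The theorem follows. □

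The theorem covers the multivariate hyperbolic distributions with any skewness. The next subsection shows that the exponential dependence on $n$ cannot be avoided.

### 4.3 Case study: Gaussian and generalized hyperbolic rows

We use the parametrization $GH_n(\lambda,\chi,\psi,\mu,\Sigma,\gamma)$ of [16]. It is the law of $\mu+W\gamma+\sqrt W\,\Sigma^{1/2}Z$, where $W$ is independent of $Z$ and has density proportional to $w^{\lambda-1}e^{-(\chi/w+\psi w)/2}$.

**Assumption 4.1.** *The dimension is $n=d+1\ge2$. The law $P$ is either a nondegenerate Gaussian law, or a GH law with $\psi>0$ and $\Sigma$ positive definite.*

The tails of all these laws have the same scaling limit. It is the parabolic limit known from Gaussian polytopes [4]. On $\mathbb R^d\times\mathbb R$, take the measure

$$\Lambda(du\,dh)=(2\pi)^{-d/2}e^{-h}\,du\,dh.$$

Declare $(u,h)$ and $(u',h')$ to be in conflict if

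$$e^{-h+|y-u|^2/2}+e^{-h'+|y-u'|^2/2}<1\quad\text{for some }y\in\mathbb R^d. \tag{10}$$

Let $\kappa^\infty_d$ be the supremum of $\kappa(\Lambda|_{\mathcal B})$ over bounded boxes $\mathcal B$, and define

$$\tau_d=1/(2\kappa^\infty_d).$$

Replacing $1$ by $\vartheta>0$ in (10) multiplies $\kappa_d^\infty$ by $\vartheta$, as a translation in $h$ shows.

Let $\omega_d$ be the volume of the unit ball. Recall that $\Delta_d$ is the supremum of the densities of periodic sphere packings. It is also the limiting optimal density of packings in large cubes [7].

**Lemma 4.4.** $\Delta_d\le\tau_d\le\sqrt{5d}\,\Delta_d$.

*Proof.* Points with $h\le\log2$ do not conflict with each other, so (P1) and (P3) allow us to discard them. For the other points, write $h=\log2+r^2/2$ with $r>0$. The measure becomes

$$\tfrac12(2\pi)^{-d/2}re^{-r^2/2}\,dr\,du.$$

By convexity and symmetry, two points with the same $r$ conflict exactly when $|u-u'|<2r$. Increasing either radius preserves a conflict.

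Divide the bounded range of radii in a box into short intervals $[r_i,r_{i+1}]$. For each interval, take a uniformly translated periodic packing of balls of radius $r_{i+1}$ and density close to $\Delta_d$. Keep the centres in the box, and mark them independently with radii drawn from the normalized radial measure on $[r_i,r_{i+1}]$. This gives a free list with spatial intensity close to $\Delta_d/(\omega_dr_{i+1}^d)$. Using (P1) and refining the intervals, we get

$$\kappa^\infty_d\le\frac{\omega_d}{2\Delta_d(2\pi)^{d/2}}\int_0^\infty r^{d+1}e^{-r^2/2}\,dr=\frac1{2\Delta_d}.$$

In any free list, the entries with $r\ge\sqrt d$ are centres of a packing of balls of radius $\sqrt d$. A large cube $Q$ thus contains at most $(\Delta_d+o(1))|Q|/(\omega_dd^{d/2})$ of them. The $\Lambda$-measure of such points over $Q$ is $\frac12(2\pi e)^{-d/2}|Q|$. Letting the box grow gives

$$\kappa^\infty_d\ge\frac1{2\Delta_d}\cdot\frac{(d/2e)^{d/2}}{\Gamma(d/2+1)}\ge\frac1{2\Delta_d\sqrt{5d}}.$$

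The last step uses Stirling's bound $\Gamma(d/2+1)\le\sqrt{\pi d}\,(d/2e)^{d/2}e^{1/(6d)}$. □

**Lemma 4.5.** *Given Assumption 4.1, $\kappa_\epsilon(P)/\epsilon\to\kappa^\infty_d$ as $\epsilon\to0$.*

*Proof.* In this proof, constants may depend on $P$.

*Step 1: coordinates.* After an affine transformation, the density is asymptotic to $A(z)e^{-N(z)^q}$ as $|z|\to\infty$. Here $A$ is positive, continuous and homogeneous of some degree, and $N$ is the gauge of an ellipsoid with $0$ in its interior.

For a Gaussian law, $q=2$. For a GH law with $\mu=0$ and $\Sigma=I$, the Bessel expansion $K_\nu(t)\sim\sqrt{\pi/(2t)}\,e^{-t}$ gives $q=1$ and

$$A(z)\propto|z|^{\lambda-(n+1)/2},\qquad N(z)=\sqrt{\psi+|\gamma|^2}\,|z|-\langle\gamma,z\rangle.$$

The set $\{N\le1\}$ is an ellipsoid because $\psi>0$.

A further linear map turns the ellipsoid into a unit ball with centre $o$, where $|o|<1$. Write $z=T^{1/q}(o+u)$ with $|u|=1$. With respect to $dT$ and surface measure, $(T,u)$ has density

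$$(1+o(1))\,a(u)T^be^{-T}\qquad(T\to\infty), \tag{11}$$

uniformly in $u$, for some real $b$ and some positive continuous function $a$. For a unit vector $v$, put

$$\sigma(v)=1+\langle o,v\rangle,\qquad E(u,v)=\Big(1-\frac{|u-v|^2}{2\sigma(v)}\Big)_+^q.$$

Then $\langle z,v\rangle_+=\sigma(v)(TE(u,v))^{1/q}$. For some $a_1>0$, we have

$$E\le1-a_1|u-v|^2,\qquad E=1-\frac{q|u-v|^2}{2\sigma(v)}+O(|u-v|^4). \tag{12}$$

Integrate (11) over $T\ge t/E(u,v)$, and apply Laplace's method in $u$ using (12). Uniformly in $v$, as $t\to\infty$,

$$P(TE(u,v)\ge t)\sim(2\pi)^{d/2}p(v)\,t^{b-d/2}e^{-t},\qquad p(v)=a(v)\big(\sigma(v)/q\big)^{d/2}.$$

For small $\epsilon$, let $L$ be the large solution of $(2\pi)^{d/2}L^{b-d/2}e^{-L}=\epsilon$, and put $h=T-L-\log p(u)$. Uniformly in $v$ and bounded $s$,

$$P\big(TE(u,v)\ge L+\log p(v)+s\big)=(1+o(1))\,\epsilon e^{-s}. \tag{13}$$

*Step 2: localization.* If $U(z,v)<\epsilon$, then (13) with $s=-1$ gives $TE(u,v)\ge L+\log p(v)-1$. By (12), there are constants $h_0,C_2$ such that

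$$h\ge-h_0,\qquad L|u-v|^2\le C_2(1+h_+). \tag{14}$$

Thus points with $h<-h_0$ have no conflicts. If two points with $h'\ge h$ conflict, then $L|u-u'|^2\le4C_2(1+h'_+)$.

By (11), the density of $(h,u)$ on $h\ge-h_0$ is at most $C_3\epsilon L^{d/2}e^{-h/2}$. Lemma 4.1 a), with $\rho=h$, therefore gives for $H>0$

$$\kappa_\epsilon(P|_{\{h>H\}})\le C_4\,\epsilon\int_H^\infty(1+s)^{d/2}e^{-s/2}\,ds. \tag{15}$$

*Step 3: local comparison.* Fix a unit vector $u_0$ and consider a window in which $\sqrt L|u-u_0|$ and $|h|$ are bounded by a fixed constant. Let $\bar u$ be the projection of $u$ on $u_0^\perp\cong\mathbb R^d$, multiplied by $\sqrt{qL/\sigma(u_0)}$. By (11), the measure $P$ in the coordinates $(\bar u,h)$ is $(1+o(1))\epsilon\Lambda$.

For $\sqrt L|v-u_0|$ bounded, (12) gives

$$TE(u,v)=L+\log p(v)+h-|\bar u-\bar v|^2/2+o(1).$$

Hence, by (13),

$$U(z,v)=(1+o(1))\,\epsilon\,e^{-h+|\bar u-\bar v|^2/2}.$$

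These estimates are uniform in $u_0$. A direction witnessing a conflict is at bounded rescaled distance from both points. This follows from (14) for $P$, and is immediate for (10).

So, for any $\eta>0$ and all small $\epsilon$, conflicts in the window include those of (10) with right side $e^{-\eta}$. They are included in those of (10) with right side $e^\eta$. It follows that every such window has $\kappa_\epsilon\le e^{2\eta}\epsilon\kappa^\infty_d$ for small $\epsilon$. Since the window can contain any fixed box, it also follows that $\liminf\kappa_\epsilon(P)/\epsilon\ge\kappa^\infty_d$.

*Step 4: joining the windows.* We use the shifting method of Hochbaum and Maass [12]. Let $\nu$ be the restriction of $P$ to $\{-h_0\le h\le H\}$. By Step 2, there is $r=r(H)$ such that conflicts in this set require $|u-u'|<r/\sqrt L$.

Fix an integer $J>n$. For $i=0,\dots,J-1$, obtain $\nu_i$ from $\nu$ by deleting the points for which some coordinate of $u$ satisfies $\lfloor\sqrt L\,u_j/r\rfloor\equiv i\pmod J$. The remaining points split into finitely many cells whose directions have diameter $O(L^{-1/2})$. There are no conflicts between cells. By Step 3 and (P2), $\kappa_\epsilon(\nu_i)\le e^{2\eta}\epsilon\kappa^\infty_d$.

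Each point is deleted for at most $n$ values of $i$, so $(J-n)\nu\le\sum_i\nu_i$. Thus

$$\kappa_\epsilon(\nu)\le\frac J{J-n}\,e^{2\eta}\epsilon\kappa^\infty_d.$$

Add (15), divide by $\epsilon$, and let $\epsilon\to0$. Then let $\eta\to0$, $J\to\infty$ and $H\to\infty$. □

**Theorem 4.2.** *Given Assumption 4.1,*

$$\lim_{K\to\infty}K\epsilon_K(P)=2\tau_{n-1},\qquad\Delta_{n-1}\le\tau_{n-1}\le\min\big\{1,\sqrt{5(n-1)}\,\Delta_{n-1}\big\}.$$

*The limit does not depend on the parameters of $P$. In particular, $\epsilon_K(P)\sim2/K$ when $n=2$.*

*Proof.* Combine Lemmas 2.1, 4.2 c), 4.4 and 4.5. For $n=2$, use $\Delta_1=1$. □

Since $\Delta_d\le2^{-(0.599+o(1))d}$ by [13], the bound of Theorem 4.1 is optimal up to the value of $C$. Conversely, determining the exponential rate of $\tau_d$ is equivalent to determining that of $\Delta_d$. A comparison with Corollary 3.1 shows that sharing the decision vector raises the Gaussian threshold by a factor of order $(\log K)^{(n-1)/2}$.

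**Corollary 4.1.** *Let $n\ge2$ and $K\to\infty$.*

*a) If all row laws belong to a fixed finite family satisfying Assumption 4.1, then $\liminf K\epsilon^*\ge2\tau_{n-1}$.*

*b) If $P$ is a mixture of $M$ nondegenerate Gaussian laws, then $\liminf K\epsilon_K(P)\ge2\tau_{n-1}/M$.*

*Proof.* Part a) follows from (6) and Lemma 4.5. For b), write $P=\sum_mw_mP^{(m)}$ with $w_m>0$. A conflict for $P$ at level $\epsilon$ is a conflict for $P^{(m)}$ at level $\epsilon/w_m$. Hence

$$\kappa_\epsilon(P)\le\sum_mw_m\kappa_{\epsilon/w_m}(P^{(m)})\sim M\epsilon\kappa^\infty_{n-1},$$

and Lemma 4.2 c) applies. □

**Remark 4.1.** The order $1/K$ can fail for $K$ unrelated Gaussian laws, already in $\mathbb R^3$. Take orthonormal bases $(e_1,a_k,a_k')$ with pairwise nonparallel $a_k$. Let

$$c^k=Z_1^ke_1+MZ_2^ka_k+M^{-1}Z_3^ka_k',$$

where each $Z^k$ is standard normal. For $K\ge4$, set $t=\sqrt{2\log(K/3)}$. The set $\{z_1>0,\ z_1^2+z_2^2>t^2\}$ has Gaussian measure $3/(2K)$, so it contains a compact set $A$ of measure greater than $1/K$.

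Suppose that $Z^k,Z^l\in A$. Choose $y\perp e_1$ with $\langle y,a_j\rangle=Z_2^j/Z_1^j$ for $j=k,l$, and put $v=e_1+y/M$. As $M\to\infty$,

$$U_j(c^j,v)\to\bar\Phi\Big(\sqrt{(Z_1^j)^2+(Z_2^j)^2}\Big)<\bar\Phi(t),$$

uniformly on $A\times A$. For large $M$, condition (3) at level $2\bar\Phi(t)$ would make the $K$ events $\{Z^k\in A\}$ disjoint, which is impossible. Thus $\epsilon^*\le2\bar\Phi(t)=O\big(1/(K\sqrt{\log K})\big)$.

### 4.4 General densities: dimensions three and four

Without assumptions on the shape of the density, the answer depends on the dimension. The positive part below uses the sampling argument of Clarkson and Shor [6]. Related colouring bounds for finite point sets in dimensions two and three are due to Aloupis et al. [1]. The negative part uses the neighbourliness of the moment curve.

**Theorem 4.3.** *a) If $n\le3$, every probability density satisfies $\liminf_{K\to\infty}K\epsilon_K(P)\ge1/60$.*

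*b) If $n\ge4$, then for every sequence $\eta_K\in(0,1)$ there is a probability density with bounded support such that $\epsilon_K(P)\le\eta_K$ for all $K\ge2$.*

*Proof.* a) In a set of $m$ points, call a pair *isolated* if some closed halfspace contains exactly that pair. We claim that there are at most $4m$ isolated pairs.

If both points are vertices of the convex hull, they span an edge, because the vertices in a halfspace induce a connected subgraph. A polytope of dimension at most three has at most three times as many edges as vertices. If one point is not a vertex, fix at most four vertices whose convex hull contains it. Its partner in any isolated pair must be one of them. This proves the claim.

Fix a Borel set $A$ and take a Poisson process of intensity $P|_A/\epsilon$. A conflicting pair lies in a halfspace that contains no further point of the process with probability at least $1/e$. Counting ordered pairs by the Mecke formula gives

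$$e^{-1}\epsilon^{-2}\mathcal E_P(A,A)\le8P(A)/\epsilon.$$

Lemma 4.1 yields $\kappa_\epsilon(P)\le8e^2\epsilon<60\epsilon$. Apply Lemma 4.2 c).

b) It suffices to treat $n=4$, since independent uniform coordinates can be appended. Let $\xi(\theta)=(\theta,\theta^2,\theta^3,\theta^4)$ and $Q=\operatorname{conv}\xi([0,1])$. Choose a decreasing sequence $\rho_K\in(0,1/2]$ with $8(2\rho_K)^{1/4}<\eta_K$. Let $P$ be the law of

$$(1-R)\,\xi(\Theta)+RY.$$

Here $\Theta$, $Y$ and $R$ are independent, $\Theta$ is uniform on $[0,1]$, $Y$ is uniform on $Q$, and $R=\rho_j$ with probability $2/(j(j+1))$ for $j\ge2$. This law has a density.

For $s,t\in[0,1]$, there is an affine function $\ell$ with $\ell(\xi(\theta))=(\theta-s)^2(\theta-t)^2$. It satisfies $0\le\ell\le1$ on $Q$. Since $R\le1/2$,

$$P(\ell\le\rho)\le\mathbb P\big(\min\{|\Theta-s|,|\Theta-t|\}^4\le2\rho\big)\le4(2\rho)^{1/4}.$$

Let

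$$A_K=\{(1-r)\xi(\theta)+ry:\ 0\le r\le\rho_K,\ \theta\in[0,1],\ y\in Q\}.$$

Two points of $A_K$, with curve parameters $s$ and $t$, both lie in the halfspace $\{\ell\le\rho_K\}$. They therefore conflict at level $\eta_K$. In an $\eta_K$-countermonotonic coupling, at most one row can lie in $A_K$. This is impossible because $P(A_K)\ge2/K$. □

## 5 Numerical illustration

Table 1 evaluates formula (5) from standard chi-square quantiles. The entries do not depend on the means or covariance matrices.

**Table 1:** The threshold $\epsilon^*$ for nondegenerate Gaussian rows with unrestricted separate scalarizations.

| | $K=2$ | $K=10$ | $K=100$ |
|---|---|---|---|
| $n=2$ | $0.24$ | $0.032$ | $0.0024$ |
| $n=5$ | $0.037$ | $0.0024$ | $1.0\times10^{-4}$ |
| $n=10$ | $0.0022$ | $6.4\times10^{-5}$ | $1.5\times10^{-6}$ |

At $\epsilon=0.01$, two such rows have an exact coupling if and only if $n\le7$. Indeed, $\bar\Phi^{-1}(0.005)^2\approx6.63$ lies between the medians $6.35$ and $7.34$ of the chi-square laws with seven and eight degrees of freedom.

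## 6 Conclusion

The Hoeffding–Fréchet reformulation can be exact under a single joint distribution with many nondegenerate, skewed rows, provided that the risk level is below a threshold. With separate scalarizations, the threshold is determined by halfspace depth. With a common scalarization and a common row law, it has order $1/K$ for log-concave densities, for finite Gaussian mixtures, for GH laws with $\psi>0$, and for all densities in dimension at most three. For Gaussian laws and these GH laws in dimension $n\ge2$, the asymptotic constant is universal and is tied to sphere packing.

We have not determined $\tau_d$ for $d\ge2$. Theorem 4.2 also leaves open the skewed $t$ case $\psi=0$, to which Theorems 3.1 and 4.3 a) still apply.

## References

[1] G. Aloupis, J. Cardinal, S. Collette, S. Langerman, and S. Smorodinsky, *Coloring geometric range spaces*, Discrete & Computational Geometry, 41 (2009), pp. 348–362.

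[2] K. Bampouras, *Helson inequality, Hankel operators, and weak factorization on Paley–Wiener spaces of convex domains*, arXiv:2609.10730, (2026).

[3] J. Bourgain and V. D. Milman, *New volume ratio properties for convex symmetric bodies in $\mathbb R^n$*, Inventiones Mathematicae, 88 (1987), pp. 319–340.

[4] P. Calka and J. E. Yukich, *Variance asymptotics and scaling limits for Gaussian polytopes*, Probability Theory and Related Fields, 163 (2015), pp. 259–301.

[5] K. C. Cheung, M. Denuit, and J. Dhaene, *Tail mutual exclusivity and Tail-VaR lower bounds*, Scandinavian Actuarial Journal, (2017), pp. 88–104.

[6] K. L. Clarkson and P. W. Shor, *Applications of random sampling in computational geometry, II*, Discrete & Computational Geometry, 4 (1989), pp. 387–421.

[7] J. H. Conway and N. J. A. Sloane, *Sphere Packings, Lattices and Groups*, 3rd ed., Springer, 1999.

[8] G. Dall'Aglio, *Fréchet classes and compatibility of distribution functions*, Symposia Mathematica, 9 (1972), pp. 131–150.

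[9] J. Dhaene and M. Denuit, *The safest dependence structure among risks*, Insurance: Mathematics and Economics, 25 (1999), pp. 11–21.

[10] L. Fejér and F. Riesz, *Über einige funktionentheoretische Ungleichungen*, Mathematische Zeitschrift, 11 (1921), pp. 305–314.

[11] B. Grünbaum, *Partitions of mass-distributions and of convex bodies by hyperplanes*, Pacific Journal of Mathematics, 10 (1960), pp. 1257–1261.

[12] D. S. Hochbaum and W. Maass, *Approximation schemes for covering and packing problems in image processing and VLSI*, Journal of the ACM, 32 (1985), pp. 130–136.

[13] G. A. Kabatiansky and V. I. Levenshtein, *Bounds for packings on a sphere and in space*, Problems of Information Transmission, 14 (1978), pp. 1–17.

[14] G. Last and M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press, 2017.

[15] J.-G. Lauzier, L. Lin, and R. Wang, *Pairwise counter-monotonicity*, arXiv:2302.11701, (2023).

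[16] J. Liu, S. Peng, and A. Lisser, *Chance constrained nonlinear optimization with skewed distributions and dependent rows*, preprint, (2022).

[17] N. Mohammed, *Joint exclusivity*, arXiv:2604.17490, (2026).

[18] S. Nagy, C. Schütt, and E. M. Werner, *Halfspace depth and floating body*, Statistics Surveys, 13 (2019), pp. 52–118.

[19] L. Rüschendorf, *Sharpness of Fréchet-bounds*, Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete, 57 (1981), pp. 293–302.

[20] W. Xie, S. Ahmed, and R. Jiang, *Optimized Bonferroni approximations of distributionally robust joint chance constraints*, Mathematical Programming, 191 (2022), pp. 79–112.
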